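# The Value of Pruning: Minimax Loss of Unknown Value Probing on Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In Unknown Value Probing, a budget worth $k$ full trainings of length $T$ is divided among configurations whose learning curves vary smoothly over a metric space. Bateni et al. bound the relative loss by $2\epsilon r_k^\star$, where $r_k^\star$ is the $k$-center radius. Their bound is the same for static covering and for pruning concave curves. We determine how far it can be improved. For every finite metric space, we give an explicit formula for the optimal expected loss up to absolute constants, both with and without concavity. The optimum can be smaller than their bound by a factor of order $k\ln^2\min\{k,T\}$, and never by more. We also determine what observing the curves is worth. For deterministic algorithms on concave curves, and for randomized algorithms on general curves, feedback gains at most a constant factor. For randomized algorithms on concave curves, its largest possible gain is $(1+o(1))\ln^2\min\{k,T\}$.

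## 1 Introduction

A hyperparameter search can save budget in two ways. It can skip a configuration because a similar one has been trained, or it can stop a training run because the curve looks unpromising. Bateni, Esfandiari, HosseinGhorban, Mirrokni and Shahdaei [1] model both in *Unknown Value Probing* (UVP). Their algorithm FullCent trains $k$ greedy centers to completion, and their algorithm AdaCent also prunes by linear extrapolation. Each attains a $(1-2\epsilon r_k^\star)$ fraction of the optimum.

Two questions remain. First, the lower bounds in [1] concern specially built spaces and the radius for $2k$ or $5k$ centers. They do not say what is achievable on a given space with the given budget. Second, pruning helps in the experiments of [1] but does not improve the guarantee, and it is unclear whether any pruning rule could.

We answer both questions with matching lower and upper bounds. The main construction is a single concave curve that bends slightly at every time scale. A better curve can branch off at any of these bends, which limits how often any algorithm can stop early. A pruning rule with a random tolerance meets this limit, including its leading constant.

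### 1.1 Problem Formulation

Let $(\mathcal X,d)$ be a known metric space of $n$ configurations. An unknown function $A:\mathcal X\times\{0,\dots,T\}\to[0,1]$, with $A(\mathbf x,0)=0$, gives their learning curves. Write $\mathrm{OPT}=\max_{\mathbf x}A(\mathbf x,T)>0$. Throughout, the budget is $B=kT$ for an integer $1\le k<n$.

**Assumptions.** We use the three assumptions of [1], with $\epsilon>0$ known.

**Assumption 1 (Monotonicity).** Each curve $A(\mathbf x,\cdot)$ is nondecreasing.

**Assumption 2 (Smoothness).** $A(\mathbf x,b)\ge(1-\epsilon d(\mathbf x,\mathbf y))A(\mathbf y,b)$ for all $\mathbf x,\mathbf y,b$.

**Assumption 3 (Concavity).** $A(\mathbf x,b+1)-A(\mathbf x,b)\le A(\mathbf x,b)-A(\mathbf x,b-1)$ for $2\le b<T$.

**Oracle Access Model.** The $b$-th call to $\mathbf x$ returns $A(\mathbf x,b)$. An algorithm makes at most $B$ calls on every run. As in [1], it is credited with the largest value $V$ that it observes. Its *loss* is the supremum of $1-\mathbb E[V]/\mathrm{OPT}$ over admissible $A$. It is *static* if its possibly random allocation does not depend on the answers.

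Let $L^{\rm mon}$ be the infimum of the loss over randomized algorithms under Assumptions 1–2, and $L^{\rm conc}$ the infimum under Assumptions 1–3. Let $N^{\rm mon}$ and $N^{\rm conc}$ be the corresponding values for static randomized algorithms.

**Notation.** Put $\bar d=\min\{1,\epsilon d\}$. This is a metric, and it can replace $\epsilon d$ in Assumption 2. List the configurations in farthest-first order $\mathbf x_1,\dots,\mathbf x_n$, and set
$$\rho_1=1,\qquad \rho_j=\min_{i<j}\bar d(\mathbf x_i,\mathbf x_j),\qquad \rho_{n+1}=0.$$
The $\rho_j$ are nonincreasing, and every point is within $\bar d$-distance $\rho_{j+1}$ of $\{\mathbf x_1,\dots,\mathbf x_j\}$. If $r_j^\star$ is the optimal $j$-center radius, then $\min\{1,\epsilon r_j^\star\}\le\rho_{j+1}\le2\epsilon r_j^\star$ [4]. Let $W_m=\sum_{j\le m}1/\rho_j$, so that $W_m\ge m$. For $k<m\le n$, define
$$\delta_m=\frac{m-k}{m},\qquad \lambda_m=\ln\min\{T,1/\delta_m\}\ \le\ \Lambda:=\ln\min\{T,k+1\}.$$

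### 1.2 Our Results

The optimal losses are governed by two quantities:
$$H_k=\max_{k<m\le n}\frac{m-k}{W_m},\qquad\qquad G_k=\max_{k<m\le n}\frac{m-k}{W_m+m\lambda_m^2}.$$

**Theorem 1.1 (See Theorems 4.1 and 4.2 and Corollary 4.5).** On every space, each of $L^{\rm mon}$, $N^{\rm mon}$ and $N^{\rm conc}$ lies in $[H_k/7,\ 2H_k]$. Moreover, for an absolute constant $C$,
$$G_k/28\ \le\ L^{\rm conc}\ \le\ C\,G_k .$$

**Theorem 1.2 (See Corollary 4.6).** Fix $k$, $T$ and $\rho\in(0,1]$. Over all spaces with $\epsilon r_k^\star=\rho$, the largest factor by which the loss bound $2\epsilon r_k^\star$ can be improved for concave curves is $\Theta\big(k(1+\rho\Lambda^2)\big)$.

**Theorem 1.3 (See Theorems 4.7 and 4.8).** As $\min\{k,T\}\to\infty$,
$$\sup_{(\mathcal X,d,\epsilon)}\ \frac{N^{\rm conc}}{L^{\rm conc}}=(1+o(1))\ln^2\min\{k,T\}.$$
The corresponding ratio for deterministic algorithms is at most $12$.

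By Theorem 1.1, the ratio without concavity is at most $14$. All lower bounds hold against unlimited computation.

## 2 Related Work

For deterministic maximization of a Lipschitz function, covering is optimal and feedback does not help in the worst case [11]. The classical randomized lower bound hides the maximum in one of about $2k$ disjoint bumps [9], and the hard instances of [1] are of this kind. That argument gives away a constant factor in the budget, which can change the loss by an unbounded factor. We also use disjoint bumps, but give them different sizes and keep the budget exact. Krieg [7] recently compared randomized and deterministic optimization over general convex symmetric classes.

Harris et al. [5] study lotteries over $k$ centers. They observe that on $k+1$ equidistant points a lottery reduces the expected distance by a factor of $k+1$. They also compute constant-factor approximations to feasible expected-distance demands. For static allocation, our additions are a closed formula, one random order that works for all budgets, and a matching bound against adaptive search. Kozma [6] studies the cost of requiring deterministic $k$-center solutions to be nested. Our random order is obtained from Tillé's elimination procedure in survey sampling [12].

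Concave curves without geometry appear in improving bandits [2, 10]. Those works study how the approximation factor grows with the number of arms when the budget suffices for one full training. Our squared logarithm arises in the opposite regime, where the budget almost suffices for all relevant arms. Pruning by linear extrapolation is used in [1, 8]. Our tolerance has the equal-revenue distribution familiar from auctions, which also underlies priority sampling [3].

## 3 Methodology

### 3.1 High-Level Strategy

Both algorithms consider more than $k$ greedy centers. They pay for the extra centers in different ways.

1. **Skipping.** Omit each center with probability inversely proportional to its radius $\rho_j$. This accounts for the term $W_m$ in $G_k$.
2. **Pruning.** Stop each run with probability inversely proportional to the improvement it might still bring. This accounts for the term $m\lambda_m^2$.

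On every space, one of the two is optimal up to a constant factor.

### 3.2 RandCent

Write $u_+=\max\{u,0\}$. Since the $\rho_j$ are nonincreasing, $\sum_j(1-y/\rho_j)_+=\max_{0\le m\le n}(m-yW_m)$ for $y>0$. Hence, for $0\le t<n$,
$$y\ge H_t\iff\sum_j(1-y/\rho_j)_+\le t, \tag{1}$$
and the sum equals $t$ at $y=H_t$. Here $H_0=1$, and $H_t$ decreases with $t$. Set
$$q_j(t)=\min\{1,H_t/\rho_j\},\qquad p_j(t)=1-q_j(t)/q_j(t-1).$$

> **Algorithm 1: RandCent**
>
> For $t=1,\dots,k$: select one previously unselected index, choosing $j$ with probability $p_j(t)$, and train $\mathbf x_j$ to fidelity $T$.

Appendix B.1 shows that these probabilities sum to one at each step. The rule does not depend on $k$.

### 3.3 PruneCent

For $2\le b<T$, concavity bounds $A(\mathbf x,T)$ from above by
$$UB_b(\mathbf x)=A(\mathbf x,b)+(T-b)\big(A(\mathbf x,b)-A(\mathbf x,b-1)\big).$$
AdaCent stops a run when this bound falls below the incumbent. PruneCent stops when the bound is within a random tolerance of the incumbent.

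> **Algorithm 2: PruneCent$(m)$**, for $m>k$ with $\lambda_m\ge1$
>
> 1. Set $\lambda=\lambda_m$, $\ z=(1+\lambda^{-1/2})\,\delta_m/\lambda^2$ and $k_0=\lceil k/\lambda\rceil$.
> 2. Put $\mathbf x_1,\dots,\mathbf x_m$ in uniformly random order. Train the first $k_0$ to fidelity $T$.
> 3. For each later configuration $\mathbf x$:
>    - Let $M$ be the best value observed on earlier configurations.
>    - Draw a fresh uniform $U\in(0,1]$ and set $\tau=z/U$.
>    - Train $\mathbf x$ until the first $b\in\{2,\dots,T-1\}$ with $(1-\tau)UB_b(\mathbf x)\le M$, or to fidelity $T$ if there is none.
>
> The algorithm halts as soon as it has made $B$ calls.

## 4 Theoretical Results

### 4.1 Analysis of RandCent

**Theorem 4.1.** Under Assumptions 1–2, RandCent has loss at most $2H_k$.

**Proof idea.** If the center near the optimum is skipped, we fall back on an earlier center, and repeat if necessary. Skips are negatively correlated, and the expected increases in distance telescope. See Appendix B.1.

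**Theorem 4.2.** On every space, $L^{\rm mon}\ge H_k/7$ and $N^{\rm conc}\ge H_k/7$.

**Proof idea.** The first $m$ centers have disjoint balls whose radii satisfy $\sum_j1/h_j\le6W_m$. An algorithm with loss $L$ can neglect ball $j$ only with probability about $L/h_j$, yet it must neglect $m-k$ balls. See Appendix B.2.

### 4.2 Analysis of PruneCent

**Theorem 4.3.** There is an absolute constant $\lambda_0\ge4$ such that, under Assumptions 1–3, if $\lambda_m\ge\lambda_0$ then PruneCent$(m)$ has loss at most
$$\rho_{m+1}+\big(1+2\lambda_m^{-1/2}\big)\frac{\delta_m}{\lambda_m^2}.$$

**Proof idea.** An improvement of relative size $h$ is pruned with probability at most $z/h$, so pruning loses at most $z$. A concave curve has a limited total drop in slope to spread over about $\lambda$ time scales. A Cauchy–Schwarz argument turns this limit into an expected saving of about $z\lambda^2T$ calls per run, which pays for the extra centers. See Appendix B.3.

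**Theorem 4.4.** On every space, and for every $k<m\le n$,
$$m-k\ \le\ L^{\rm conc}\big(m\,\varphi(\lambda_m)+18W_m\big),$$
where $\varphi$ is a fixed function satisfying $\varphi(\lambda)\le21\lambda^2+10$ and $\varphi(\lambda)=\lambda^2+O(1+\lambda\ln(\lambda+2))$.

**Proof idea.** Give every configuration the same curve, whose slope drops by about $1/(\lambda sT)$ when $s$ steps remain. Removing the last $s$ bends near one center raises the optimum by about $s/(\lambda T)$, and the change is invisible up to fidelity $T-s$. An algorithm with loss $L$ can therefore stop $s$ steps early with probability at most about $L\lambda T/s$. Summing over $s$ gives the second logarithm. See Appendix B.4.

**Corollary 4.5.** On every space, $G_k/28\le L^{\rm conc}\le CG_k$.

**Corollary 4.6.** If $\rho=\epsilon r_k^\star\le1$, then
$$L^{\rm conc}\ge\frac{\rho}{28(k+1)(1+\rho\Lambda^2)}.$$
This is attained up to an absolute constant by $k+1$ equidistant points. Also, $L^{\rm conc}\ge\rho_{2k}/84$ whenever $n\ge2k$.

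Both corollaries are proved in Appendix B.5. The last inequality extends the lower bounds of [1], up to constants, to every space. It also shows that large improvements require the covering radius to fall sharply between $k$ and $2k$ centers.

### 4.3 Analysis of the Adaptivity Gap

**Theorem 4.7.** As $\Lambda\to\infty$, uniformly over all spaces,
$$N^{\rm conc}\le N^{\rm mon}\le(1+o(1))\Lambda^2L^{\rm conc}.$$
If $\epsilon d\ge1$ for all distinct pairs, then $N^{\rm conc}=\delta_n$, while $L^{\rm conc}=(1+o(1))\delta_n/\lambda_n^2$ as $\lambda_n\to\infty$. In particular, $n=k+1$ attains the bound.

**Proof idea.** If the geometric term in Theorem 4.4 is significant, RandCent is already good enough. Otherwise, that theorem bounds the loss from skipping centers uniformly at random. See Appendix B.6.

The last result shows that deterministic pruning cannot do much better than stopping all runs at one fidelity chosen in advance. Let $m(b)=\min\{n,\lfloor B/b\rfloor\}$ and
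$$D_k=\min_{1\le b\le T}\Big\{\rho_{m(b)+1}+\frac{T-b}{T}\Big\}.$$

**Theorem 4.8.** Under Assumptions 1–3, every deterministic algorithm has loss at least $D_k/6$, and some deterministic static algorithm has loss at most $2D_k$.

**Proof idea.** Against a deterministic algorithm, a curve with a single bend suffices. See Appendix B.7.

## 5 Conclusion

We determined the minimax loss of UVP on every finite metric space up to absolute constants, and the largest gain from feedback on concave curves to first order. The squared logarithm is an asymptotic statement, and we make no claim about practical gains at small budgets. Our results concern budgets that are multiples of $T$. For other budgets, the optimal loss lies between its values at the two neighboring multiples.

## References

[1] M. Bateni, H. Esfandiari, S. HosseinGhorban, A. Mirrokni, R. Shahdaei. Hyperparameter optimization via budget allocation in Lipschitz spaces. arXiv:2510.10605.

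[2] A. Blum, K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. ALT, 2025.

[3] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54, 2007.

[4] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[5] D. Harris, S. Li, T. Pensyl, A. Srinivasan, K. Trinh. Approximation algorithms for stochastic clustering. NeurIPS, 2018. arXiv:1809.02271.

[6] L. Kozma. The price of incrementality in $k$-center clustering. arXiv:2606.08713.

[7] D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.

[8] Y. Li, J. Jiang, J. Gao, Y. Shao, C. Zhang, B. Cui. Efficient automatic CASH via rising bandits. AAAI, 2020.

[9] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer, 1988.

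[10] V. Patil, V. Nair, G. Ghalme, A. Khan. Mitigating disparity while maximizing reward: tight anytime guarantee for improving bandits. IJCAI, 2023.

[11] A. Sukharev. Optimal strategies of the search for an extremum. *USSR Comput. Math. Math. Phys.* 11, 1971.

[12] Y. Tillé. An elimination procedure for unequal probability sampling without replacement. *Biometrika* 83, 1996.

## Appendix A. Two Lemmas

### A.1 Disjoint balls around greedy centers

Fix $k<m\le n$. For $j\le m$, let $\nu_j$ be the $\bar d$-distance from $\mathbf x_j$ to the nearest other point among $\mathbf x_1,\dots,\mathbf x_m$. Put $h_j=\nu_j/2\le1/2$. The balls $\mathcal B_j=\{\mathbf x\in\mathcal X:\bar d(\mathbf x,\mathbf x_j)<h_j\}$ are pairwise disjoint.

**Lemma A.1.** $\sum_{j\le m}1/h_j\le6W_m$.

*Proof.* Fix $t>0$, and consider the indices $j$ with $\nu_j<t$ and $\rho_j\ge2t$. The nearest neighbor $\mathbf x_i$ of such a point has $i>j$, since earlier points are at distance at least $\rho_j$. Hence $\rho_i<t$. Two such points are at least $2t$ apart, so their nearest neighbors are distinct. Counting indices up to $m$, we get
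$$\#\{j:\nu_j<t\}\le\#\{j:\rho_j<2t\}+\#\{j:\rho_j<t\}.$$
Integrating against $dt/t^2$ over $(0,\infty)$ gives $\sum_j1/\nu_j\le3W_m$. ∎

For a run of an algorithm, let $R_j$ be $T$ minus the largest fidelity reached in $\mathcal B_j$. The balls are disjoint and the budget is $kT$, so every run satisfies
$$\sum_{j\le m}R_j\ge(m-k)T. \tag{2}$$

### A.2 Slack in the extrapolated bound

Let $a$ be a curve satisfying Assumptions 1 and 3, and let $f=a(T)$. For $1\le s\le T-2$, put $\xi(s)=UB_{T-s}/f-1$, or $\xi(s)=0$ if $f=0$.

**Lemma A.2.** Let $1\le s_0\le S\le T-2$ and $z>0$. Let $\tau=z/U$ with $U$ uniform on $(0,1]$, and let $Y=\#\{1\le s\le S:\xi(s)\le\tau\}$. Then
$$\mathbb E[Y]\ \ge\ \frac{z\,\ln^2\big((S+1)/s_0\big)}{z/s_0+1/(T-S-1)}.$$

*Proof.* The increments $\sigma_r=a(T-r)-a(T-r-1)$ are nonnegative and nondecreasing for $0\le r\le T-2$. We have
$$UB_{T-s}-f=s\sigma_s-\sum_{r=0}^{s-1}\sigma_r=\sum_{r=1}^s r(\sigma_r-\sigma_{r-1})\ge0 .$$
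Since $\sum_{s\ge r}\frac1{s(s+1)}=\frac1r$, exchanging the order of summation gives
$$\sum_{s=1}^S\frac{UB_{T-s}-f}{s(s+1)}\le\sigma_S-\sigma_0\le\frac{f}{T-S-1}.$$
The last step uses $(T-S-1)\sigma_S\le a(T-S)-a(1)\le f$. Therefore, also when $f=0$,
$$\sum_{s=s_0}^S\frac{z+\xi(s)}{s(s+1)}\le\frac z{s_0}+\frac1{T-S-1}.$$

Next, $\mathbb P(\tau\ge h)=\min\{1,z/h\}\ge z/(z+h)$, so $\mathbb E[Y]\ge z\sum_{s=s_0}^S1/(z+\xi(s))$. By Cauchy–Schwarz and the inequality $1/\sqrt{s(s+1)}\ge\ln(1+1/s)$,
$$\sum_{s=s_0}^S\frac1{z+\xi(s)}\ \cdot\ \sum_{s=s_0}^S\frac{z+\xi(s)}{s(s+1)}\ \ge\ \Big(\sum_{s=s_0}^S\frac1{\sqrt{s(s+1)}}\Big)^2\ \ge\ \ln^2\frac{S+1}{s_0}.$$
Combining these bounds proves the lemma. ∎

## Appendix B. Proofs

### B.1 Theorem 4.1

*The rule is well defined.* By (1), $\sum_j(1-q_j(t))=t$. Let $J=\{j:q_j(t-1)<1\}$. An index selected at a step $t'<t$ has $p_j(t')>0$, so it lies in $J$. The number of unselected indices in $J$ is therefore
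$$|J|-(t-1)=\sum_{j\in J}q_j(t-1).$$
On $J$, the value $p_j(t)=1-H_t/H_{t-1}$ does not depend on $j$. Every index outside $J$ is unselected and has $q_j(t-1)=1$. Thus
$$\sum_{j\text{ unselected}}p_j(t)=\sum_jq_j(t-1)p_j(t)=\sum_j\big(q_j(t-1)-q_j(t)\big)=1.$$

*Negative correlation.* For every set $Q$ of indices,
$$\mathbb P(\text{no index in }Q\text{ is selected})\le\prod_{t=1}^k\Big(1-\sum_{j\in Q}p_j(t)\Big)_+\le\prod_{j\in Q}\prod_{t=1}^k(1-p_j(t))=\prod_{j\in Q}q_j(k). \tag{3}$$

*The loss.* Let $\mathbf x^\star$ be optimal, and write $H=H_k<1$. The centers with $\rho_j>H$ cover $\mathcal X$ within distance $H$. Choose one of them, $\mathbf x_{j_0}$, within $H$ of $\mathbf x^\star$. While $j_i>1$, choose $j_{i+1}<j_i$ with $\bar d(\mathbf x^\star,\mathbf x_{j_{i+1}})\le\rho_{j_i}$. The sequence ends at some $j_r=1$.

Put $a_0=H$ and $a_{i+1}=\rho_{j_i}$. Then $a_0\le\dots\le a_{r+1}=1$ and $\bar d(\mathbf x^\star,\mathbf x_{j_i})\le a_i$. By (3), the indices $j_0,\dots,j_i$ are all skipped with probability at most $P_i=\prod_{l=0}^iH/a_{l+1}$. With $P_{-1}=1$, the selected set $\mathcal C$ satisfies
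$$\mathbb E\,\bar d(\mathbf x^\star,\mathcal C)\le H+\sum_{i=0}^r(a_{i+1}-a_i)P_i\le H+\sum_{i=0}^r(a_{i+1}-H)P_i=H+H\sum_{i=0}^r(P_{i-1}-P_i)\le2H.$$
Assumption 2 gives $V\ge(1-\bar d(\mathbf x^\star,\mathcal C))\,\mathrm{OPT}$. ∎

### B.2 Theorem 4.2

Fix $m>k$, and let $F_j(\mathbf x)=\exp\big((h_j-\bar d(\mathbf x,\mathbf x_j))_+-1\big)$. This function is at most $1$ and equals $1/e$ outside $\mathcal B_j$. It satisfies $F_j(\mathbf x)/F_j(\mathbf y)\ge e^{-\bar d(\mathbf x,\mathbf y)}\ge1-\bar d(\mathbf x,\mathbf y)$.

First take any algorithm with loss $L$ under Assumptions 1–2. Run it on the instance whose curves are $0$ before fidelity $T$ and $1/e$ at $T$, and define $R_j$ from this run. Changing the terminal values to $F_j$ gives another admissible instance. When $R_j\ge1$, the run on it with the same random choices is identical, and it loses at least $1-e^{-h_j}$. Hence
$$(1-e^{-h_j})\,\mathbb E[R_j]/T\le L. \tag{4}$$

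Next take a static algorithm with loss $L$ under Assumptions 1–3. The law of $R_j$ does not depend on the instance. On $A(\mathbf x,b)=(b/T)F_j(\mathbf x)$, a run loses at least $\min\{1-e^{-h_j},R_j/T\}\ge(1-e^{-h_j})R_j/T$. So (4) holds again.

In both cases, use $1/(1-e^{-h})\le1+1/h$, inequality (2) and Lemma A.1 to get $m-k\le L(m+6W_m)\le7LW_m$. Maximizing over $m$ finishes the proof. ∎

### B.3 Theorem 4.3

Write $\delta=\delta_m$, $\lambda=\lambda_m$ and $\gamma=\lambda^{-1/2}$. All estimates below are for $\lambda$ above an absolute constant. Note that $T\ge e^\lambda$, $m\ge1/\delta\ge e^\lambda$ and $k=(1-\delta)m\ge e^\lambda-1$.

Fix a configuration $\mathbf c$ with the largest terminal value $f^\star$ among $\mathbf x_1,\dots,\mathbf x_m$. Smoothness gives $f^\star\ge(1-\rho_{m+1})\mathrm{OPT}$. It therefore suffices to bound the loss relative to $f^\star$ by $(1+2\gamma)\delta/\lambda^2$, and we may assume $f^\star>0$. We analyze the run that ignores the budget. The actual run is a prefix of it.

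*Loss from pruning.* If $\mathbf c$ is among the first $k_0$ configurations, it is not pruned. Otherwise, condition on everything before its tolerance is drawn, and put $h=1-M/f^\star$. Since $UB_b(\mathbf c)\ge f^\star$, pruning $\mathbf c$ requires $\tau\ge h$. The expected loss at the end of its turn is thus at most $h\,\mathbb P(\tau\ge h)\le z$.

*Loss from the budget.* Say that a configuration stopped at fidelity $b$ *saves* $T-b$ calls. The actual run completes the turn of $\mathbf c$ unless both of the following occur:

- $\mathbf c$ is in one of the last $m-k$ positions, which has probability $\delta$;
- the first $k$ configurations save fewer than $(m-k)T$ calls in total.

Condition on the set of configurations in the first $k$ positions. This determines the first event and leaves their order uniform. We bound the conditional probability of the second event.

Call a configuration in positions $k_0+1,\dots,k$ *ordinary* if its terminal value is at most the best among the first $k_0$. Each such position fails to be ordinary with probability at most $1/(k_0+1)\le\lambda/k$. By Markov's inequality, with probability at least $1-\lambda^2/k$ there are at most $k/\lambda$ failures. In that case at least $(1-O(1/\lambda))m$ configurations are ordinary. Fix such an order.

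Set $s_0=\lceil Te^{-\lambda}\rceil$ and $S=\lfloor T/\lambda^5\rfloor$. Since $Te^{-\lambda}=\max\{1,\delta T\}$,
$$\delta T\le s_0\le2Te^{-\lambda}\le S\le T-2.$$
For each ordinary configuration, define $Y$ from its curve and its tolerance as in Lemma A.2. If $\xi(s)\le\tau$, then $(1-\tau)UB_{T-s}\le f\le M$, so the configuration saves at least $s$ calls. It therefore saves at least $Y$ calls. The variables $Y$ are independent and lie in $[0,S]$.

We have $(S+1)/s_0\ge e^\lambda/(2\lambda^5)$ and $z/s_0\le2/(\lambda^2T)$. Lemma A.2 gives
$$\mathbb E[Y]\ge\Big(1-O\Big(\frac{\ln\lambda}\lambda\Big)\Big)z\lambda^2T=\Big(1-O\Big(\frac{\ln\lambda}\lambda\Big)\Big)(1+\gamma)\delta T.$$
So the sum of the variables $Y$ has mean $\mu\ge(1+\gamma/2)(m-k)T\ge T$ and variance at most $S\mu$. Also $\mu-(m-k)T\ge\gamma\mu/3$. By Chebyshev's inequality, the sum is below $(m-k)T$ with probability at most $9S/(\gamma^2\mu)\le9\lambda^{-4}$.

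The total loss relative to $f^\star$ is at most
$$z+\delta\big(9\lambda^{-4}+\lambda^2/k\big)\le(1+2\gamma)\delta/\lambda^2.\qquad∎$$

### B.4 Theorem 4.4

If $T=1$, Assumption 3 is empty and Theorem 4.2 implies the claim. Let $T\ge2$, and write $\delta=\delta_m$ and $\lambda=\lambda_m$.

*The baseline.* Set
$$s_0=\Big\lceil\frac{\delta T}{\lambda+3}\Big\rceil,\qquad S=\Big\lfloor\frac T2\Big\rfloor,\qquad \ell=1+\sum_{t=s_0+1}^S\frac1t.$$
Then $1\le s_0\le\lceil T/3\rceil\le S$. Define weights $w_{s_0}=1/\ell$ and $w_t=1/(\ell t)$ for $s_0<t\le S$. They sum to one. In the baseline instance, every configuration has the curve
$$g(b)=\frac1T\sum_{t=s_0}^Sw_t\min\{b,T-t\}.$$
Note that $g(b)\ge1/2$ for $b\ge T/2$.

*The alternatives.* For $s_0\le s\le S$, let
$$v_s(b)=\frac1T\sum_{t=s_0}^sw_t\,(b-T+t)_+ .$$
This function is nondecreasing, vanishes for $b\le T-s$, and has $v_s(T)=s/(\ell T)$. For $j\le m$, define
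$$u(\mathbf x)=\min\Big\{\frac s{\ell T},\ \frac12\big(h_j-\bar d(\mathbf x,\mathbf x_j)\big)_+\Big\},\qquad A_{j,s}(\mathbf x,b)=g(b)+u(\mathbf x)\frac{v_s(b)}{v_s(T)}.$$

Each curve of $A_{j,s}$ has the form $g+\theta v_s$ with $\theta\in[0,1]$. The function $\min\{b,T-t\}+\theta(b-T+t)_+$ is nondecreasing, concave and at most $b$. Hence the curves lie in $[0,1]$ and satisfy Assumptions 1 and 3.

Assumption 2 is immediate for $b\le T-s$, where all curves agree. For $b>T-s\ge T/2$,
$$A_{j,s}(\mathbf y,b)-A_{j,s}(\mathbf x,b)\le|u(\mathbf y)-u(\mathbf x)|\le\tfrac12\bar d(\mathbf x,\mathbf y)\le\bar d(\mathbf x,\mathbf y)\,A_{j,s}(\mathbf y,b).$$
So every $A_{j,s}$ is admissible.

*Early stopping is rare.* Take an algorithm with loss $L$, and define $R_j$ from its run on the baseline. If $R_j\ge s$, its run on $A_{j,s}$ with the same random choices is identical. That run observes at most $g(T)$, while $\mathrm{OPT}=g(T)+u(\mathbf x_j)\le1$. It therefore loses at least $u(\mathbf x_j)$, and so
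$$\mathbb P(R_j\ge s)\le\frac L{u(\mathbf x_j)}\le L\Big(\frac{\ell T}s+\frac2{h_j}\Big)\qquad(s_0\le s\le S).$$
For $s>S$ use the bound at $S$, and for $s<s_0$ use the bound $1$. Since $\sum_{s=s_0}^S1/s\le\ell$ and $(T-S)/S\le2$,
$$\mathbb E[R_j]=\sum_{s=1}^T\mathbb P(R_j\ge s)\le\frac{\delta T}{\lambda+3}+LT\Big(\ell(\ell+2)+\frac2{h_j}\Big).$$
Summing over $j$ and applying (2) and Lemma A.1 gives
$$\frac{\lambda+2}{\lambda+3}\,(m-k)\le L\big(m\,\ell(\ell+2)+12W_m\big).$$

*The constants.* We have $S/s_0\le\min\{T/2,(\lambda+3)/(2\delta)\}\le e^\lambda(\lambda+3)/2$. Thus
$$\ell\le1+\ln(S/s_0)\le\bar\ell:=1+\lambda+\ln\frac{\lambda+3}2.$$
The claimed inequality follows with $\varphi(\lambda)=\frac{\lambda+3}{\lambda+2}\,\bar\ell(\bar\ell+2)$, which has the stated asymptotic form. Finally, $\bar\ell\le\frac32(\lambda+1)$ and $6\lambda\le9\lambda^2+1$ give
$$\varphi(\lambda)\le\tfrac32\big(\tfrac94\lambda^2+\tfrac{15}2\lambda+\tfrac{21}4\big)\le21\lambda^2+10.\qquad∎$$

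### B.5 Corollaries 4.5 and 4.6

Since $W_m\ge m$, we have $m\varphi(\lambda_m)+18W_m\le28(W_m+m\lambda_m^2)$. Theorem 4.4 then gives $L^{\rm conc}\ge G_k/28$.

For the upper bound, let $y=(1+\lambda_0^2)G_k$ and $m=\#\{j:\rho_j>y\}$, so that $\rho_{m+1}\le y$. If $m-yW_m\le k$, then $H_k\le y$ by (1), and RandCent loses at most $2y$. Otherwise $m>k$ and
$$(1+\lambda_0^2)G_kW_m<m-k\le G_k(W_m+m\lambda_m^2).$$
Hence $\lambda_0^2W_m<m\lambda_m^2$. This implies $\lambda_m>\lambda_0$ and $W_m\le m\lambda_m^2$, so $\delta_m/\lambda_m^2\le2G_k$. By Theorem 4.3, PruneCent$(m)$ loses at most $y+4G_k$. This proves Corollary 4.5.

For Corollary 4.6, take $m=k+1$ in the definition of $G_k$. Then $\lambda_m=\Lambda$ and $W_m\le(k+1)/\rho$, which gives the first bound. On $k+1$ equidistant points,
$$G_k=\frac1{1+k/\rho+(k+1)\Lambda^2}\le\frac{2\rho}{(k+1)(1+\rho\Lambda^2)},$$
so the bound is attained up to a constant. Taking $m=2k$ gives $G_k\ge1/(2/\rho_{2k}+2\ln^22)\ge\rho_{2k}/3$. ∎

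### B.6 Theorem 4.7

Fully training a uniformly random $k$-subset of $\{\mathbf x_1,\dots,\mathbf x_m\}$ is a static algorithm. Under Assumptions 1–2 it loses at most $\rho_{m+1}+\delta_m$.

Write $L=L^{\rm conc}>0$ and $\varphi^\star=\max_{0\le\lambda\le\Lambda}\varphi(\lambda)=(1+o(1))\Lambda^2$. Let $y=\Lambda L$ and $m=\#\{j:\rho_j>y\}$. If $m-yW_m\le k$, then (1) and Theorem 4.1 give $N^{\rm mon}\le2\Lambda L$. Otherwise $m>k$, and Theorem 4.4 gives
$$\Lambda LW_m<m-k\le L(m\varphi^\star+18W_m).$$
For large $\Lambda$, this implies $W_m\le m\varphi^\star/(\Lambda-18)=O(m\Lambda)$, and then $\delta_m\le L(\varphi^\star+O(\Lambda))$. Hence
$$N^{\rm mon}\le y+\delta_m\le(1+o(1))\Lambda^2L.$$

Now suppose $\epsilon d\ge1$ for all distinct pairs. Assumption 2 then imposes no constraint, and $W_n=n$. Theorems 4.3 and 4.4 with $m=n$ give $L^{\rm conc}=(1+o(1))\delta_n/\lambda_n^2$.

A static algorithm gives some configuration at most $kT/n$ calls in expectation. Give that configuration the curve $b/T$ and all others the zero curve. The loss is at least $\delta_n$, and a uniformly random $k$-subset matches this. ∎

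### B.7 Theorem 4.8

*Upper bound.* Choose $b$ attaining $D_k$, and train $\mathbf x_1,\dots,\mathbf x_{m(b)}$ to fidelity $b$. If $b=T$, the loss is at most $\rho_{k+1}=D_k$. If $b<T$, concavity gives $A(\mathbf x,b)\ge\frac{b-1}{T-1}A(\mathbf x,T)$. The loss is then at most $\rho_{m(b)+1}+\frac{T-b}{T-1}\le2D_k$.

*Lower bound.* Let $b\ge1$ be least with $\rho_{m(b)+1}\ge(T-b)/T$. It exists because $b=T$ qualifies. Put $m=m(b)$ and $\rho=\rho_{m+1}$. Then $\rho>0$, so $m=\lfloor B/b\rfloor<n$. We have $D_k\le2\rho$. If $b\ge2$, the minimality of $b$ also gives $D_k\le2(T-b+1)/T$.

The open balls of radius $\rho/2$ around $\mathbf x_1,\dots,\mathbf x_{m+1}$ are disjoint. In any run, at most $m$ configurations reach fidelity $b$, so one of these balls contains none of them. For a center $\mathbf x_j$, put $F(\mathbf x)=\exp\big((\rho/2-\bar d(\mathbf x,\mathbf x_j))_+\big)$.

If $b\ge2$, run the algorithm on $A(\mathbf x,t)=\min\{t,b-1\}/T$, and take $\mathbf x_j$ to be the center of such a ball. The instance $\min\{t,(b-1)F(\mathbf x)\}/T$ is admissible and produces the same run. The loss on it is at least
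$$\min\Big\{\frac{T-b+1}T,\ 1-e^{-\rho/2}\Big\}\ge\min\Big\{\frac{D_k}2,\ \frac\rho3\Big\}\ge\frac{D_k}6.$$

If $b=1$, argue in the same way with the two instances that equal $1/e$ and $F(\mathbf x)/e$ at all positive fidelities. The loss is at least $1-e^{-\rho/2}\ge D_k/6$. ∎
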